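# THE BEST EXPONENT IN THE APPROXIMATION OF QUANTILE ESTIMATORS BY A KIEFER PROCESS

Claude

*Autonomous unpublished manuscript*

Let $\hat Q_n$ estimate the quantile function $Q$ from the first $n$ terms of an i.i.d. sequence whose density $f$ satisfies the regularity conditions of Csörgő and Révész (1978). For sample quantiles, $nf(Q)(\hat Q_n-Q)$ can be approximated by a Kiefer process, almost surely and uniformly on $(0,1)$, with error $n^{1/4+o(1)}$, and the exponent $1/4$ is known to be sharp. We show that the best exponent over all estimators is $1/12$. One explicit estimator attains $O(n^{1/12+\varepsilon})$ for every such density and every $\varepsilon>0$. No estimator attains a prescribed rate $r_n=o(n^{1/12})$ for all such densities, whatever the coupling. If the exceptional probability must decrease faster than every power of $n$, uniformly over a $C^2$ ball of quantile functions, the best exponent is $1/9$.

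## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with a continuous distribution function $F$, and put $U_i=F(X_i)$. Write $Q=F^{-1}$, and let $Q_n(y)=X_{\lceil ny\rceil:n}$ be the sample quantile function. We suppose that $F$ is twice differentiable, with $f=F'>0$, on the interval $(x_-,x_+)=\{0<F<1\}$. The conditions of Csörgő and Révész (1978) are

$$\sup_{x_-<x<x_+}F(x)(1-F(x))\frac{|f'(x)|}{f^2(x)}\le\gamma<\infty, \tag{1.1}$$

$$f \text{ is nondecreasing near } x_- \text{ and nonincreasing near } x_+. \tag{1.2}$$

With $g=Q'=1/f(Q)$ and $w(y)=y(1-y)$, condition (1.1) reads $|g'|/g\le\gamma/w$.

A Kiefer process $K(y,t)$ is a continuous centered Gaussian process with covariance $(t\wedge t')(y\wedge y'-yy')$. At integer times it is the sequence of partial sums of independent Brownian bridges. An *estimator* $\hat Q_n(y)$ is a measurable function of $y,X_1,\dots,X_n$, and possibly of an independent randomization, which does not depend on $F$. We study

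$$\Delta_n=\sup_{0<y<1}\bigl|nf(Q(y))(\hat Q_n(y)-Q(y))-K(y,n)\bigr|.$$

The probability space is enlarged whenever a construction requires it. Two known results will be used.

**THEOREM A** (Komlós, Major and Tusnády (1975)). *There are a Kiefer process $K$ and absolute constants $c,C>0$ such that, for all $n\ge2$ and $z>0$,*

$$P\Bigl\{\max_{k\le n}\sup_y\Bigl|\sum_{i\le k}(y-1(U_i\le y))-K(y,k)\Bigr|>(C\log n+z)\log n\Bigr\}\le Ce^{-cz}.$$

**THEOREM B** (Csörgő and Révész (1978), Theorems 3 and 6). *Assume* (1.1) *and* (1.2). *Then, for some $C=C(\gamma)$,*

$$n\sup_{0<y<1}\bigl|f(Q(y))(Q_n(y)-Q(y))-(F(Q_n(y))-y)\bigr|=O((\log n)^C)\quad\text{a.s.} \tag{1.3}$$

*Moreover, for $\hat Q_n=Q_n$ and a suitable Kiefer process,*

$$\Delta_n=O((n\log\log n)^{1/4}(\log n)^{1/2})\quad\text{a.s.} \tag{1.4}$$

REMARK 1. Csörgő and Révész suspected that the rate (1.4), which comes from the theorem of Kiefer (1970), could be much improved. Deheuvels (1997, 1998) proved that it cannot, even for uniform $F$. He later obtained smaller errors by replacing $K$ with non-Gaussian iterated Kiefer processes (Deheuvels (2000)). His lower bounds concern $Q_n$ itself, and the Bahadur–Kiefer remainder can behave quite differently for smoothed quantiles (Csörgő and Horváth (1995)). These results therefore leave open whether some other estimator of $Q$ has a logarithmic error, as the empirical distribution function does. We know of no earlier lower bound on $\Delta_n$ of polynomial order for general estimators, and of no estimator previously shown to beat the exponent $1/4$ under (1.1) and (1.2).

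Our aim is to determine the best exponent. Under (1.1) and (1.2), no estimator has an exponent below $1/12$ for all $F$ (Theorem 1, Section 2). The reason is that an estimator whose errors were too close to a Kiefer process would allow one to beat the Bayes rule in a testing problem. After some Gaussian lemmas (Section 3), we construct an estimator with $\Delta_n=O(n^{1/12+\varepsilon})$ a.s. under the same two conditions (Theorem 2, Section 4). Section 5 treats probability inequalities holding uniformly over a $C^2$ ball, for which the best exponent is $1/9$ (Theorem 3).

Several ingredients are borrowed. The prior in Section 2 is a cube in the manner of Assouad (1983). The estimator combines averaging of batch quantiles (see Volgushev, Chao and Cheng (2019)), a Newton correction as in recursive quantile estimation (Tierney (1983)), and the difference quotient of Siddiqui (1960). The expansion of the Brownian bridge in Section 3 is that of Anderson and Darling (1952), and Lemma 3(a) is a Gaussian form of the dyadic scheme behind Theorem A.

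## 2. A lower bound for arbitrary estimators

Let $\mathcal Q$ be the set of $Q\in C^2[0,1]$ with $Q(0)=0$, $Q(1)=1$ and $|Q''|\le\frac12$. Its members satisfy $\frac12\le g\le\frac32$, and (1.1) with $\gamma=\frac14$. Those equal to the identity outside $[\frac14,\frac34]$ also satisfy (1.2).

**THEOREM 1.** *Let $\hat Q_n$ be any sequence of estimators, and let $0<r_n=o(n^{1/12})$. There is a $Q\in\mathcal Q$, equal to the identity outside $[\frac14,\frac34]$, such that for every Kiefer process defined on the same space as the sample,*

$$\limsup_{n\to\infty}\Delta_n/r_n=\infty\quad\text{a.s.}$$

Fix a smooth $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $\int\psi'^2=1$. Let $I\subset[\frac14,\frac34]$ be a closed interval of positive length, let $Q^*\in\mathcal Q$ be the identity on $I$, and let $0<\lambda\le1/(2\|\psi''\|_\infty)$. Put $h=n^{-1/3}$ and take $M=\lfloor|I|/h\rfloor$ adjacent cells $[y_l,y_l+h]$ in $I$. For $\theta\in\{-1,1\}^M$ define

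$$Q_\theta(y)=Q^*(y)+\lambda h^2\sum_l\theta_l\,\psi((y-y_l)/h).$$

Then $Q_\theta\in\mathcal Q$. When $Q$ is the true quantile function, let

$$\mathcal A=\Bigl\{\max_{n/2\le k\le n}\ \sup_{y\in I}\bigl|k(\hat Q_k(y)-Q(y))/g(y)-K(y,k)\bigr|\le r\Bigr\}.$$

**LEMMA 1.** *There are constants $0<c\le1$ and $C$, depending on $I,\lambda,\psi$, with the following property for large $n$. If $J$ is an integer and*

$$h^{-1/4}\le J\le h^{-3/4},\qquad \log n\le r\le c\min\{J,(hJ)^{-1/2}\}, \tag{2.1}$$

*then there is a $\theta$ such that, under $Q_\theta$ and for every Kiefer process,*

$$P(\mathcal A)\le\min\{C/(hJ^2),\ 1-chJ\}. \tag{2.2}$$

PROOF OF LEMMA 1. Choose for each $\theta$ any coupling of the sample with a Kiefer process, and let $\theta$ be uniform on the cube. It suffices to prove (2.2) for this mixture. In the mixture, $K$ is independent of $\theta$.

*Step 1: every rule misses many signs.* Each cell has probability $h$ under every $\theta$. The density on cell $l$ depends only on $\theta_l=\pm1$, and equals

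$$f_\pm(x)=1\mp\lambda h\psi'((x-y_l)/h)+O(h^2).$$

Let $\Lambda_l$ be the sum of $\log(f_+/f_-)(X_i)$ over those of $X_1,\dots,X_n$ which fall in cell $l$. Given $\theta$, this is a sum of $n$ i.i.d. terms. Each is $O(h)$, is nonzero with probability at most $h$, and has mean $2\theta_l\lambda^2h^3+O(h^4)$ and variance $4\lambda^2h^3+O(h^4)$.

Given the sample, the signs are independent, and the less likely value of $\theta_l$ has probability $\pi_l=(1+e^{|\Lambda_l|})^{-1}$. Since $E\pi_l$ is the error probability of the likelihood ratio rule, the Berry–Esseen theorem gives $E\pi_l=\Phi(-\lambda)+O(h)$, where $\Phi$ is the standard normal distribution function.

Changing one observation changes $\sum\pi_l$ by $O(h)$. By the Efron–Stein inequality, $\operatorname{Var}(\sum\pi_l\mid\theta)\le Cnh^2=C/h$. Also $E(\pi_l\mid\theta)$ depends on $\theta_l$ alone. Hence $\operatorname{Var}(\sum\pi_l)\le C/h$.

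Let $W$ be the number of signs missed by any rule based on $X_1,\dots,X_n$ and the randomization. Given these, $W$ is a sum of independent indicators with means at least $\pi_l$. Chebyshev's inequality gives

$$EW\ge M\Phi(-\lambda)-C,\qquad P\{W\le M\Phi(-\lambda)-t\}\le C/(ht^2)\quad(t\ge C). \tag{2.3}$$

*Step 2: a rule which does better on $\mathcal A$.* Put $k_j=n-j\lfloor n/(2J)\rfloor$ for $0\le j\le J$. For $j\ge1$ let $v_j=1/k_j-1/k_{j-1}$, which is of order $1/(nJ)$. Comparing covariances shows that

$$B_0=n^{-1/2}K(\cdot,n),\qquad B_j=v_j^{-1/2}\Bigl(\frac{K(\cdot,k_j)}{k_j}-\frac{K(\cdot,k_{j-1})}{k_{j-1}}\Bigr)$$

are independent Brownian bridges. Their observable counterparts are

$$Y_0(y)=n^{1/2}(\hat Q_n(y)-y),\qquad Y_j=v_j^{-1/2}(\hat Q_{k_j}-\hat Q_{k_{j-1}}).$$

At $y=y_l+ht$, $0\le t\le1$, we have $g(y)=1+\lambda h\theta_l\psi'(t)$, and on $\mathcal A$,

$$Y_0=\lambda\theta_lh^{1/2}\psi(t)+gB_0+O(rh^{3/2}),\qquad Y_j=gB_j+O(rJ^{1/2}h^{3/2}). \tag{2.4}$$

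Consider the functionals

$$a_l(v)=-h^{-1/2}\int_0^1\psi''(t)v(y_l+ht)\,dt,\qquad b_l(v)=\frac{h^{-1/2}}{\|\psi\|_2}\int_0^1\psi'(t)v(y_l+ht)\,dt.$$

Both annihilate affine functions. Applied to a Brownian bridge, each gives a standard normal variable. The variables from different cells are independent of each other and of the values of the bridge at all cell endpoints.

Define vectors in $\mathbb R^J$ by $x_l=(B_j(y_l))_{j=1}^J$ and $\zeta_l=(b_l(B_j))_{j=1}^J$. Define $\hat x_l,\hat\zeta_l$ in the same way from the $Y_j$. Let $\mathcal G$ be the event that, for all $l$,

$$J^{1/2}/3\le|x_l|\le J^{1/2},\qquad|\zeta_l|\le2J^{1/2},$$

and that every $B_j$ oscillates by at most $h^{1/2}\log n$ on every cell. Gaussian tail bounds give $P(\mathcal G^c)\le n^{-2}$ for large $n$.

On $\mathcal A\cap\mathcal G$, (2.4) and $\int\psi'\psi''=0$ give

$$a_l(Y_0)=\lambda\theta_l+a_l(B_0)+O(rh),$$

and, with errors in Euclidean norm,

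$$\hat\zeta_l=\zeta_l+\frac{\lambda h^{1/2}}{\|\psi\|_2}\theta_lx_l+O(rJh),\qquad \frac{\hat x_l}{|\hat x_l|}=\frac{x_l}{|x_l|}+O(rJ^{1/2}h^{3/2}).$$

Put $\kappa=(hJ)^{1/2}/(3\|\psi\|_2)$, which tends to zero. Estimate $\theta_l$ by the sign of

$$t_l=a_l(Y_0)+\kappa\langle\hat x_l/|\hat x_l|,\hat\zeta_l\rangle,$$

and arbitrarily when this is undefined. On $\mathcal A\cap\mathcal G$,

$$\theta_lt_l\ge\lambda(1+\kappa^2)+(1+\kappa^2)^{1/2}\xi_l-Crh(1+\kappa J),$$

where the variables

$$\xi_l=\theta_l(1+\kappa^2)^{-1/2}\bigl(a_l(B_0)+\kappa\langle x_l/|x_l|,\zeta_l\rangle\bigr)$$

are independent and standard normal. For small $c$, (2.1) makes $Crh(1+\kappa J)\le\lambda\kappa^2/8$. A missed sign then forces $\xi_l\le-\lambda(1+\kappa^2/4)$.

Let $W'$ count the indices satisfying this last inequality. It is binomial, and $EW'\le M\Phi(-\lambda)-c_1J$ with $c_1>0$, because $M\kappa^2$ is of order $J$. We have $W\le W'$ on $\mathcal A\cap\mathcal G$. Comparing both counts with $M\Phi(-\lambda)-c_1J/2$ and using (2.3) gives $P(\mathcal A\cap\mathcal G)\le C/(hJ^2)$. Comparing their means gives

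$$M\,P((\mathcal A\cap\mathcal G)^c)\ge EW-EW'\ge c_1J-C.$$

These two inequalities imply (2.2). ∎

PROOF OF THEOREM 1. Put $r_n'=n^{1/24}(1\vee\max_{k\le n}r_k)^{1/2}$. Then $n^{1/24}\le r_n'=o(n^{1/12})$ and $r_n'/\max_{k\le n}r_k\to\infty$. With $r=r_n'$ and $J=\lfloor c^2/(hr^2)\rfloor$, condition (2.1) holds for large $n$, and $hJ^2\to\infty$.

Take disjoint closed intervals $I^{(1)},I^{(2)},\dots$ in $[\frac14,\frac34]$. Start with $Q^{(0)}(y)=y$ and $n_0=1$. At stage $j$ apply Lemma 1 on $I^{(j)}$, with $Q^*=Q^{(j-1)}$ and $\lambda\|\psi''\|_\infty=2^{-j}/n_{j-1}$. We obtain $n_j>n_{j-1}$ and $Q^{(j)}$ such that the corresponding event $\mathcal A_j$ has probability at most $2^{-j}$ under $Q^{(j)}$, for every coupling.

The $Q^{(j)}$ converge in $C^2$ to some $Q\in\mathcal Q$, and $Q=Q^{(j)}$ on $I^{(j)}$. The laws of $n_j$ observations under $Q$ and under $Q^{(j)}$ are within $C2^{-j}$ in total variation. Thus in any coupling under $Q$ these observations can be turned into a sample from $Q^{(j)}$ by changing them with probability at most $C2^{-j}$. Hence $P(\mathcal A_j)\le(C+1)2^{-j}$ under $Q$.

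By the Borel–Cantelli lemma, almost surely $\max_{n_j/2\le k\le n_j}\Delta_k>r'_{n_j}$ for all large $j$. This proves the theorem. ∎

## 3. Polynomial projections and time changes of the Brownian bridge

Let $P_j(y)$ be the Legendre polynomial of degree $j$ evaluated at $2y-1$. For $j\ge1$ put $p_j(y)=\int_0^yP_j=-w(y)P_j'(y)/(j(j+1))$. Define

$$S_Nv(y)=\int_0^1A_N(y,z)v(z)\,dz,\qquad A_N(y,z)=-\sum_{j=1}^N(2j+1)p_j(y)P_j'(z).$$

This is the orthogonal projection of $L^2(dy/w)$ onto the polynomials of degree at most $N+1$ which vanish at $0$ and $1$. By Bessel's inequality,

$$\int_0^1\bigl[((S_N-S_{N'})v)'\bigr]^2\le N(N+1)\int_0^1v^2/w,\qquad0\le N'\le N. \tag{3.1}$$

A Brownian bridge has the expansion $B=\sum_{j\ge1}(2j+1)p_j\int P_j\,dB$. Its terms are independent, and $S_NB$ is the $N$th partial sum.

Write $y=\sin^2(\vartheta_y/2)$ with $0\le\vartheta_y\le\pi$, and put

$$s=w^{1/2},\qquad s_N=s+1/N,\qquad d(y,z)=|\vartheta_y-\vartheta_z|,\qquad d_N=d+1/N.$$

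Then $dz=s(z)\,d\vartheta_z$, and

$$|s(y)-s(z)|\le d,\qquad \sin^2(d/2)\le|y-z|\le d\,(s(y)+d),\qquad\frac{s(y)+s(z)}{|y-z|}=\cot\frac d2. \tag{3.2}$$

We also have $\int(1/d_N+1/s_N(z))\,d\vartheta_z\le C\log N$ for $N\ge2$.

**LEMMA 2.** *For $N\ge2$ and all $y$,*

$$\int|A_N(y,z)|\,dz\le C\log N, \tag{3.3}$$

$$\int|A_N(y,z)|\,s_N(z)^{1/2}\,dz\le Cs(y)^{1/2}\log N, \tag{3.4}$$

$$\int|A_N(y,z)|\,s(z)^{-2/3}\,dz\le CN^{2/3}\log N. \tag{3.5}$$

PROOF. Let $H_N(y,z)=\sum_{j=0}^N(2j+1)P_j(y)P_j(z)$. The Christoffel–Darboux formulas and the Legendre recurrences give

$$H_N=(N+1)P_N(y)P_N(z)+\frac{P_N(y)w(z)P_N'(z)-w(y)P_N'(y)P_N(z)}{y-z},$$

$$A_N=w(y)\Bigl[\frac{P_N'(y)P_N'(z)}{N+1}+\frac{P_N(y)P_N'(z)-P_N'(y)P_N(z)}{y-z}\Bigr].$$

Since $2(2j+1)p_j=P_{j+1}-P_{j-1}$, a telescoping sum gives

$$H_N-A_N=\tfrac12\bigl[P_N(y)P_{N+1}'(z)+P_{N+1}(y)P_N'(z)\bigr].$$

By Szegő (1975, Theorem 7.32.2), $|P_j|\le Cj^{-1/2}s_j^{-1/2}$ and $|P_j'|\le Cj^{1/2}s_j^{-3/2}$ for $j\ge1$. With $\alpha=s_N(y)$ and $\beta=s_N(z)$ we obtain

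$$|H_N|\le\frac{C}{(\alpha\beta)^{1/2}d_N},\qquad|A_N|\le\frac{Cs(y)^{1/2}}{\beta^{3/2}d_N},\qquad|H_N-A_N|\le\frac{C}{\alpha^{1/2}\beta^{3/2}}. \tag{3.6}$$

For the first two bounds, use the closed forms and (3.2) when $d\ge1/N$, and sum term by term otherwise.

Now (3.4) is immediate. Since $s(y)\le\beta+d_N$, we also have $|A_N|\le C\beta^{-1}(1/d_N+1/\beta)$. This gives (3.3) and $|A_N|\le CN^2$. For (3.5), use (3.3) where $s(z)\ge1/N$, and the bound $CN^2$ elsewhere. ∎

Call an increasing homeomorphism $\Gamma$ of $[0,1]$ *$\delta$-regular* if

$$\bigl|(\Gamma(y)-\Gamma(z))^{1/2}-(y-z)^{1/2}\bigr|\le\delta\qquad(z<y).$$

Its inverse is then $\delta$-regular, and the parameters add under composition. For a process $Y$ put $\|Y\|_*=\sup_y(EY(y)^2)^{1/2}$. By (3.3), $\|S_NY\|_*\le C\|Y\|_*\log N$.

**LEMMA 3.** *Let $\Gamma$ be $\delta$-regular, $\delta\le\frac12$, and let $B$ be a Brownian bridge.*

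(a) *There is a Brownian bridge $B'$ in the closed linear span of $B$ with $\|B\circ\Gamma-B'\|_*\le C\delta\log(1/\delta)$.*

(b) *If $2\le N\le1/\delta$, then $\|S_N[B\circ\Gamma]-(S_NB)\circ\Gamma\|_*\le C\delta(\log N)^{1/2}$.*

PROOF. (a) Let $Y=B\circ\Gamma$. For a dyadic interval $[u,v]$ with length $\ell$ and midpoint $x$, write

$$Y(x)=(1-p)Y(u)+pY(v)+\omega\xi,$$

where $p=(\Gamma(x)-\Gamma(u))/(\Gamma(v)-\Gamma(u))$ and $\omega^2=p(1-p)(\Gamma(v)-\Gamma(u))$. The variables $\xi$ of the various dyadic intervals are independent and standard normal. Define $B'$ by Lévy's construction,

$$B'(x)=\tfrac12(B'(u)+B'(v))+\tfrac12\ell^{1/2}\xi.$$

While $\ell\ge16\delta^2$, regularity gives $p=\frac12+O(\delta\ell^{-1/2})$, $\omega=\frac12\ell^{1/2}+O(\delta)$ and $E(Y(v)-Y(u))^2\le C\ell$. Each such generation therefore adds $O(\delta)$ to the largest $L^2$ error at the dyadic points. There are $O(\log(1/\delta))$ such generations. Within the remaining intervals both processes have increments of $L^2$ norm $O(\delta)$.

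(b) Put $\Psi(y,z)=\int_0^yH_N(x,z)\,dx$, so that $\partial_y\Psi=H_N$ and $\partial_z\Psi=-A_N$. Write $\Gamma^{-1}(z)=z+e(z)$. By Fubini's theorem, the difference in (b), evaluated at $\Gamma^{-1}(y)$, equals

$$\int_0^1\bigl[\Psi(y+e(y),z+e(z))-\Psi(y,z)\bigr]\,dB(z). \tag{3.7}$$

The bracket is the average over $0\le t\le1$ of $e(y)H_N-e(z)A_N$, with the kernels evaluated at $(y+te(y),z+te(z))$.

Regularity shows that $z^{1/2}$ and $(1-z)^{1/2}$ move by at most $\delta$ along this path, so $d(z,z+te(z))\le C\delta\le C/N$. The same holds for $y$. Hence (3.6) holds along the path with $\alpha,\beta,d_N$ evaluated at $(y,z)$. Regularity and (3.2) also give

$$|e(y)|\le C\delta\alpha,\qquad|e(z)|\le C\delta\beta,\qquad|e(y)-e(z)|\le C\delta\,(d_N\max(\alpha,\beta))^{1/2}.$$

When $d_N>\max(\alpha,\beta)$, the third inequality follows from the first two.

Write $e(y)H_N-e(z)A_N$ as

$$(e(y)-e(z))H_N+e(z)(H_N-A_N)\quad\text{if }\beta\le\alpha,$$

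$$(e(y)-e(z))A_N+e(y)(H_N-A_N)\quad\text{if }\alpha<\beta.$$

In both cases its square is at most $C\delta^2\beta^{-1}(1/d_N+1/\beta)$. Integration in $z$ bounds the variance of (3.7) by $C\delta^2\log N$. ∎

## 4. An estimator with exponent 1/12

The estimator is defined successively on the epochs $T<n\le2T$, where $T=2^\nu$ and $\nu\ge\nu_0$, a large absolute constant. For $0\le b\le L=\lfloor\nu/6\rfloor$ put

$$J_b=2^b,\qquad m_b=T/J_b,\qquad N_b=\Bigl\lfloor\frac{T^{1/2}}{\nu^3J_b}\Bigr\rfloor,\qquad I_b=\Bigl(\frac{\nu^4}{m_b},\,1-\frac{\nu^4}{m_b}\Bigr].$$

Cut the positive integers into consecutive blocks of length $m_b$. For $T<i\le2T$ and $y\in I_b$, let the *pilot* $\tilde Q_i^b(y)$ be the sample $y$-quantile of the block preceding the one which contains $i$. For $y\notin I_b$ let $\tilde Q_i^b(y)=Q_T(y)$. In particular $\tilde Q_i^0=Q_T$. Put

$$\hat g(y)=\frac{Q_T(y+a)-Q_T(y-a)}{2a},\qquad a=T^{-1/3}w(y)^{2/3},\qquad y\in I_0,$$

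and $\hat g=0$ off $I_0$. For $1\le k\le T$ define, with $0/0=0$,

$$\Sigma_k^b(y)=\sum_{i=T+1}^{T+k}\Bigl\{\tilde Q_i^b(y)+\hat g(y)\bigl(y-1(X_i\le\tilde Q_i^b(y))\bigr)\Bigr\},$$

$$\Sigma_k=\Sigma_k^0+\hat g\sum_{b=1}^LS_{N_b}\bigl[(\Sigma_k^b-\Sigma_k^{b-1})/\hat g\bigr].$$

Finally, let $\hat Q_n=Q_n$ for $n\le2^{\nu_0}$, and

$$(T+k)\hat Q_{T+k}=T\hat Q_T+\Sigma_k. \tag{4.1}$$

**THEOREM 2.** *Assume* (1.1) *and* (1.2). *For the estimator* (4.1) *one can define a Kiefer process such that, for every $\varepsilon>0$,*

$$\Delta_n=O(n^{1/12+\varepsilon})\quad\text{a.s.}$$

The design has the following explanation. Using $J$ blocks produces a bias of order $J$ and a correction error of order $T^{1/6}J^{-1/2}$. A bias of size $J$ which is a polynomial of degree somewhat below $T^{1/2}/J$ can be absorbed into the Kiefer process. We therefore use about $T^{1/6}$ blocks for degrees up to about $T^{1/3}$, and fewer blocks for higher degrees.

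*Preliminaries.* Until the proof of Theorem 2 only (1.1) is assumed, and constants depend on $F$ only through $\gamma$. We write $\xi\prec u$, or $\xi=O_\prec(u)$, if for all $\varepsilon,\tau>0$, with probability $1-O(T^{-\tau})$, we have $|\xi|\le T^\varepsilon u$ simultaneously for all indices and arguments.

Put $r(y,x)=(Q(x)-Q(y))/g(y)-(x-y)$. By (1.1),

$$\Bigl|\frac{g(x)}{g(y)}-1\Bigr|\le\frac{C|x-y|}{w(y)},\qquad|r(y,x)|\le\frac{C(x-y)^2}{w(y)}\qquad\text{if }|x-y|\le\tfrac12w(y). \tag{4.2}$$

For a block of $m=m_b$ of the $U_i$, let $V$ be its sample quantile function. Let $Z(x,k)$ be the sum of $x-1(U_i\le x)$ over its first $k$ members. Bernstein's inequality and a union bound give

$$Z(x,k)-Z(x',k)\prec1+(m|x-x'|)^{1/2}. \tag{4.3}$$

Let $\Gamma$ interpolate linearly the points $(j/(m+1),U_{j:m})$, $0\le j\le m+1$, where $U_{0:m}=0$ and $U_{m+1:m}=1$. Call the block *good* if $\Gamma$ is $\nu m^{-1/2}$-regular. Since $U_{j:m}-U_{i:m}$ has the law of $U_{j-i:m}$, binomial tail bounds show that a block fails to be good with probability at most $Cm^2e^{-c\nu^2}$. For a good block, $|V-\Gamma|\le C\nu^2/m$, and $v(y)=V(y)-y$ satisfies

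$$|v(y)-v(z)|\le C\Bigl(\nu\sqrt{|y-z|/m}+\frac{\nu^2}m\Bigr),\qquad|v|\le C\Bigl(\nu\sqrt{w/m}+\frac{\nu^2}m\Bigr). \tag{4.4}$$

In particular $|v|\le w/2$ on $I_b$ for large $\nu$.

Put $\rho=\hat g/g$, $\sigma=(1+Tw)^{-1/3}$ and $G_i^b=F\circ\tilde Q_i^b$. With sums over $T<i\le T+k$, and with $k$ suppressed, define

$$M^b=\sum\bigl(G_i^b-1(U_i\le G_i^b)\bigr),\qquad D^b=\sum\bigl(y-1(U_i\le G_i^b)\bigr),\qquad R^b=1_{I_0}\sum r(y,G_i^b).$$

Then we have the identity

$$E^b:=(\Sigma_k^b-kQ)/g=M^b+R^b+(\rho-1)D^b+R^*, \tag{4.5}$$

where $R^*=k\,r(y,F(Q_T(y)))\,1(y\notin I_0)$ does not depend on $b$.

**LEMMA 4.** *Write $J=J_b$ and $m=m_b$.*

(a) *We have $\rho-1\prec\sigma$. If the block $(0,T]$ is good and $\nu$ is large, then $\frac12\le\rho\le2$ on $I_0$.*

(b) *$M^b-\sum(y-1(U_i\le y))\prec(TJw)^{1/4}+J^{1/2}$.*

(c) *$R^b=k\mu_b+O_\prec(J^{1/2})$, where $\mu_b$ is nonrandom, vanishes off $I_b$, and satisfies $|\mu_b|\le C/m$.*

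(d) *$(\rho-1)D^b=\Theta^b+O_\prec(J^{1/4}+J\sigma)$, where $\Theta^b(0)=\Theta^b(1)=0$,*

$$\Theta^b\prec1+(Tw)^{1/6}J^{-1/2},\qquad\text{and}\qquad\Theta^b(y)-\Theta^b(z)\prec T^{1/12}\ \text{ for }d(y,z)\le4/N_b.$$

PROOF OF LEMMA 4. (a) Suppose that $(0,T]$ is good, and let $v$ refer to this block. On $I_0$, (4.2) and (4.4) give

$$\rho=\rho_0+\frac{v(y+a)-v(y-a)}{2a}+O\bigl(\nu(Tw)^{-1/2}+\nu^2(Tw)^{-2/3}\bigr),\qquad\rho_0=\frac12\int_{-1}^1\frac{g(y+ta)}{g(y)}\,dt.$$

Here $|\rho_0-1|\le Ca/w$ and $|\rho_0'|\le C/w$. Thus $|\rho-1|\le C\nu(Tw)^{-1/3}\le C\nu^{-1/3}$ on $I_0$. Off $I_0$ we have $\rho=0$ and $1\prec\sigma$. This proves (a).

Since $|a'|\le Ca/w$, the same expansion shows that for $|y-z|\le w/2$, where $w=w(y)$,

$$\rho(y)-\rho(z)\prec|y-z|/w+T^{-1/6}w^{-2/3}|y-z|^{1/2}+(Tw)^{-1/2}. \tag{4.6}$$

If $y$ or $z$ lies outside $I_0$, this bound is trivial.

In the rest of the proof, concentration inequalities need only be applied on a grid of mesh $T^{-2}$. Between grid points the pilots are constant, and the sums concerned vary by $O_\prec(1)$, by (4.3) and because $|\partial_yr(y,x)|\le C$ in the range of (4.2).

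(b) The difference is a martingale in $k$ with bounded increments. The conditional variances are at most $|G_i^b-y|\prec(w/m)^{1/2}+1/m$. The claim follows from Bernstein's inequality for martingales (Freedman (1975)).

(c) Number the blocks of the epoch $1,\dots,J$, and give the preceding block the number $0$. Let $k_j$ be the number of indices $i\le T+k$ in block $j$. For $y\in I_b$,

$$R^b=\sum_{j=1}^Jk_j\,r(y,V_{j-1}(y)).$$

Multiply each term by the indicator that block $j-1$ is good. The terms are then independent and bounded by $C\nu^2$. Hoeffding's inequality gives the claim with $\mu_b(y)=E[r(y,V(y));\text{good}]$, and $|\mu_b|\le CE\,v(y)^2/w\le C/m$. On $I_0\setminus I_b$, (4.2) and (4.4) give $R^b\prec1$.

(d) Put

$$D^*(y)=\sum_{j=1}^J\Bigl[Z_j(y,k_j)-\frac{k_j}mZ_{j-1}(y,m)\Bigr],\qquad\Theta^b=(\rho-1)D^*.$$

The sum telescopes to at most three terms, with coefficients bounded by one. Hence $D^*$ obeys the increment bound (4.3), and $D^*\prec1+(mw)^{1/2}$. This gives the first bound on $\Theta^b$.

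For $y\in I_b$, the difference $D^b-D^*$ is the martingale in (b) plus $\sum_j(k_j/m)\eta_{j-1}$, where

$$\eta_j=Z_j(y,m)-m(V_j(y)-y)=Z_j(y,m)-Z_j(V_j(y),m)+O(1).$$

The $\eta_j$ are independent, with $|\eta_j|\le2m$, $|E\eta_j|\le1$ and $\eta_j\prec1+(mw)^{1/4}$. Truncation and Hoeffding's inequality yield

$$D^b-D^*\prec(TJw)^{1/4}+J.$$

This also holds off $I_b$, where $D^*\prec1$ and $D^b\prec1+(Tw)^{1/2}\prec J^{1/2}$. Multiplication by $\rho-1$ gives the stated remainder.

For the last assertion put $h=4/N_b$ and $s=s(y)$. Note that $1\le m^{1/2}h\prec J^{1/2}\le T^{1/12}$ and $mh\prec T^{1/2}$. If $s\le4h$, then $\Theta^b(y)$ and $\Theta^b(z)$ are both $O_\prec(m^{1/2}h)$. Otherwise $|y-z|\le2hs\le w/2$, and

$$(\rho(y)-1)(D^*(y)-D^*(z))\prec\sigma\,(1+(mhs)^{1/2})\prec1.$$

Also $D^*(z)\prec m^{1/2}s$, so (4.6) gives

$$(\rho(y)-\rho(z))D^*(z)\prec m^{1/2}h+T^{-1/6}(mh)^{1/2}s^{1/6}+1\prec T^{1/12}.\qquad∎$$

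Define operators $\Pi_0=\mathrm{Id}-S_{N_1}$, $\Pi_b=S_{N_b}-S_{N_{b+1}}$ for $0<b<L$, and $\Pi_L=S_{N_L}$. They sum to the identity. By (3.3), each has norm at most $C\nu$ for the supremum norm and for $\|\cdot\|_*$.

**LEMMA 5.** *One can define independent Brownian bridges $B_i'$, $i>2^{\nu_0}$, such that in every epoch*

$$\sum_{b=0}^L\Pi_bM^b-\sum_{i=T+1}^{T+k}B_i'\prec T^{1/12}.$$

*The same holds, with other bridges, if the first sum is replaced by a single $M^b$, where $b=b(\nu)\le L$.*

PROOF OF LEMMA 5. *Step 1: fixed pilots.* Let $G^0,\dots,G^L$ be fixed values of $G_i^0,\dots,G_i^L$, coming from good blocks. Then $|G^b-\Gamma_b|\le C\nu^4/m_b$ for some $\nu m_b^{-1/2}$-regular $\Gamma_b$. Put $\delta=\nu m_L^{-1/2}$. Given a bridge $B$, Lemma 3(a) provides jointly Gaussian bridges $B^b$ with

$$\|B\circ G^b-B^b\|_*+\|B\circ\Gamma_b-B^b\|_*\le C\delta\nu. \tag{4.7}$$

Let $b<b'$ and $\Gamma=\Gamma_b^{-1}\circ\Gamma_{b'}$. This map is $2\nu m_{b'}^{-1/2}$-regular, and $2\nu m_{b'}^{-1/2}N_{b'}\le1$. By (4.7), $\|B^{b'}-B^b\circ\Gamma\|_*\le C\delta\nu$. Lemma 3(b) therefore gives

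$$\|\Pi_{b'}B^{b'}-(\Pi_{b'}B^b)\circ\Gamma\|_*\le C\delta\nu^2.$$

Since $\Pi_{b'}B^b$ is independent of $\Pi_bB^b$,

$$\bigl\|E(\Pi_{b'}B^{b'}\mid\Pi_bB^b)\bigr\|_*\le C\delta\nu^2. \tag{4.8}$$

Restrict all processes to the grid of mesh $T^{-2}$. For centered Gaussian vectors on this grid, let $\operatorname{dist}(Y,Y')$ be the least value of $\|Y-Y'\|_*$ over jointly Gaussian couplings. This is a metric on laws. It does not increase when both laws are convolved with the same centered Gaussian law.

Put $Y_b=\sum_{b'\ge b}\Pi_{b'}B^{b'}$ and $Y_b^\circ=\sum_{b'\ge b}\Pi_{b'}B$. Then $Y_L$ and $Y_L^\circ$ have the same law, and $Y_0^\circ=B$. By (4.8), $Y_{b+1}$ is within $C\delta\nu^3$ of $Y_{b+1}-E(Y_{b+1}\mid\Pi_bB^b)$, which is independent of $\Pi_bB^b$. As $Y_{b+1}^\circ$ is independent of $\Pi_bB$, it follows that

$$\operatorname{dist}(Y_b,Y_b^\circ)\le\operatorname{dist}(Y_{b+1},Y_{b+1}^\circ)+2C\delta\nu^3.$$

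Sum over $b$ and use (4.7). From $B$ and independent randomness we can thus generate a bridge $B'$ such that, at each grid point,

$$\sum_b\Pi_b[B\circ G^b]-B'\ \text{ is centered normal with variance at most }C\nu^{10}/m_L. \tag{4.9}$$

The coupling is measurable in the pilots if we take the optimal joint covariance matrix of least Euclidean norm.

*Step 2: random pilots.* Apply Theorem A independently to each block of length $m_L$, in every epoch. This gives independent bridges $B_i$, the unit increments of the Kiefer processes of the blocks.

On each such block all pilots are fixed and are determined by earlier blocks. So the block's error in Theorem A, evaluated at $G_i^b(y)$, has conditional mean zero. Its $L^p$ norm is at most $C_p\nu^2$ for every $p\ge2$. By the inequalities of Burkholder and Minkowski, at every $y$ and $k$,

$$\Bigl\|\sum_b\Pi_b\Bigl[M^b-\sum_iB_i\circ G_i^b\Bigr](y)\Bigr\|_{L^p}\le C_p\nu^4J_L^{1/2}.$$

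If the blocks supplying the pilots of index $i$ are all good, generate $B_i'$ from $B_i$ as in Step 1, using fresh randomness. Otherwise put $B_i'=B_i$. Given all earlier blocks, the $B_i'$ of a block of length $m_L$ are independent bridges. Hence all the $B_i'$ are independent bridges.

The errors (4.9), taken to be zero when a pilot block is not good, are martingale differences. Their sums have $L^p$ norm at most $C_p\nu^5(T/m_L)^{1/2}=C_p\nu^5J_L^{1/2}$. Since $J_L\le T^{1/6}$ and $p$ is arbitrary, a union bound proves the assertion on the grid.

Finally, $\sum\Pi_bM^b$ is the step function $M^0$ plus a polynomial of degree at most $T^{1/2}$ bounded by $C\nu^2T$. By Markov's inequality for polynomials, it varies by at most $C\nu^2$ on each left-open grid interval. The sums of bridges vary by $O_\prec(1)$ there. This proves the first assertion. For the second, use (4.7) in place of (4.9). ∎

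PROOF OF THEOREM 2. Put $W^b=E^b-E^{b-1}$, which vanishes off $I_0$. By definition,

$$(\Sigma_k-kQ)/g=E^0+\rho\sum_{b=1}^LS_{N_b}[W^b/\rho]. \tag{4.10}$$

*Step 1: removal of $\rho$.* Write $J=J_b$ and $N=N_b$. By (3.3) and (3.5), for $2\le N'\le N$,

$$u\prec J^{1/4}+J\sigma\quad\text{implies}\quad S_{N'}u\prec J^{1/4}+JT^{-1/3}N^{2/3}\prec J^{1/3}. \tag{4.11}$$

By (4.5) and Lemma 4, $W^b\prec(TJw)^{1/4}+J$. Hence $W^b/\rho-W^b\prec J^{1/4}+J\sigma$, and (4.11) applies to this difference.

Since $s_N\ge JT^{-1/2}$, we also have $W^b/\rho\prec J^{1/2}T^{1/4}s_N^{1/2}$. So (3.4) gives

$$(\rho-1)S_N[W^b/\rho]\prec\sigma J^{1/2}(Tw)^{1/4}\le J^{1/2}.$$

Both occurrences of $\rho$ in (4.10) can therefore be dropped at a cost of $O_\prec(T^{1/12})$. Summation by parts then gives

$$(\Sigma_k-kQ)/g=R^*+\sum_{b=0}^L\Pi_b\bigl[M^b+R^b+(\rho-1)D^b\bigr]+O_\prec(T^{1/12}).$$

*Step 2: the correction terms.* The remainder in Lemma 4(d) is handled by (4.11), and for $b=0$ it is itself $O_\prec(1)$. Next, $\Pi_L\Theta^L\prec T^{1/6}J_L^{-1/2}\prec T^{1/12}$.

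For $b<L$, apply Jackson's theorem in the variable $\vartheta$; its proof by convolution is valid for bounded measurable functions. By Lemma 4(d), there is a polynomial of degree at most $N_{b+1}$ within $O_\prec(T^{1/12})$ of $\Theta^b$. After subtracting an affine function we may suppose that it vanishes at $0$ and $1$. Then $\Pi_b$ annihilates it, so $\Pi_b\Theta^b\prec T^{1/12}$.

Lemma 4(c), the bound $k\mu_0=O(1)$, and Lemma 5 now give

$$(\Sigma_k-kQ)/g=R^*+\sum_{i=T+1}^{T+k}(B_i'+\mu)+O_\prec(T^{1/12}),\qquad\mu=\sum_{b=1}^L\Pi_b\mu_b. \tag{4.12}$$

*Step 3: removal of the bias.* The function $\mu$ is a nonrandom polynomial vanishing at $0$ and $1$. By (3.1) and $\int_{I_b}dy/w\le C\nu$,

$$T^{1/2}\|\mu'\|_2\le CT^{1/2}\nu^{1/2}\sum_{b=1}^LN_b/m_b\le C\nu^{-3/2}.$$

By the Cameron–Martin formula and Pinsker's inequality, the law of $(B_i'+\mu)_{T<i\le2T}$ is within $C\nu^{-3/2}$ in total variation of the law of $T$ independent bridges.

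Use a maximal coupling independently in each epoch. We obtain independent bridges $B_i''$ which equal $B_i'+\mu$ throughout epoch $\nu$, except with probability at most $C\nu^{-3/2}$. Almost surely only finitely many epochs are exceptional. Add independent bridges $B_i''$ for $i\le2^{\nu_0}$, and put $K(\cdot,n)=\sum_{i\le n}B_i''$.

*Step 4: summation.* By (1.3), $\sup_{k,y}|R^*|=O(\nu^C)$ a.s. By (4.12) and the Borel–Cantelli lemma, the largest approximation error made in epoch $\nu$ is therefore $O(T^{1/12+\varepsilon})$ a.s. as $\nu\to\infty$.

The initial segment and each fixed epoch contribute an a.s. bounded function of $y$. Indeed, (1.2) makes $f(Q(y))(x-Q(y))$ bounded in $y$ for each fixed $x$. Summing over the epochs in (4.1) proves the theorem. ∎

## 5. Approximation with small exceptional probability

The exceptional probability in Step 3 above is summable over the epochs, but it is far larger than that in Theorem A. Our last result shows that a much smaller exceptional probability changes the exponent.

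**THEOREM 3.** (a) *There are estimators such that, for every $Q\in\mathcal Q$, a suitable Kiefer process satisfies*

$$P\Bigl\{\max_{k\le n}\Delta_k>n^{1/9+\varepsilon}\Bigr\}\le C(\varepsilon,\tau)\,n^{-\tau}$$

*for all $n$ and all $\varepsilon,\tau>0$.*

(b) *There is a $c>0$ such that, for any estimators and every large $n$, some $Q\in\mathcal Q$ satisfies*

$$P\Bigl\{\max_{k\le n}\Delta_k>cn^{1/9}\Bigr\}\ge cn^{-2/9}$$

*for every Kiefer process.*

PROOF. (a) In (4.1) replace $\Sigma_k$ by $\Sigma_k^b$, with $b=\lfloor\nu/9\rfloor$. On $\mathcal Q$ we have $|r(y,x)|\le(x-y)^2$, so $R^*\prec1$. By (4.5) and Lemmas 4 and 5,

$$E^b-\sum_{i=T+1}^{T+k}B_i'\prec T^{1/12}+J_b+T^{1/6}J_b^{-1/2}\prec T^{1/9},$$

uniformly on $\mathcal Q$. Form $K$ from the $B_i'$, and sum this bound over the epochs with $n^{1/20}<T<n$.

In the earlier epochs use $0\le X_i\le1$ and $\hat g\le T$. These show that their total contribution to $k(\hat Q_k-Q)/g$ is $O(n^{1/10})$. Their contribution to $K$ exceeds $n^{1/10}$ with probability $O(n^{-\tau})$ for every $\tau$.

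(b) Apply Lemma 1 with $I=[\frac14,\frac34]$, $Q^*(y)=y$, $J=\lfloor n^{1/9}\rfloor$ and $r=cJ$. Condition (2.1) holds because $hJ^3\le1$. The second bound in (2.2) gives $P(\mathcal A^c)\ge chJ$, which is of order $n^{-2/9}$. ∎

REMARK 2. Theorems 1–3 identify the exponents but not the exact orders, since a factor $n^\varepsilon$ separates the upper and lower bounds. The estimator (4.1) is nonrandomized, does not use $\gamma$, and is equivariant under increasing affine maps. It need not be monotone in $y$.
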